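# The cost of using only two-way tables in the latent Gaussian copula model for ordinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kendall's $\tau$, polychoric correlations and pairwise likelihoods see ordinal data only through two-way tables. We determine how accurately any such method can learn a latent Gaussian copula distribution. Take $n$ observations of $d$ variables with $p$ levels, with $d$ above an absolute constant and no restriction on the correlations or cutoffs. The minimax total variation risk based on the two-way tables is of exact order $\min\{1,d^2p^2/\sqrt n\}$. The full data give risk $\sqrt{(d^2+dp)/n}$ or less, up to a logarithm. Three-way tables do not close the gap.

A polynomial gap remains for binary data with bounded cutoffs and small correlations. Suppose the latent eigenvalues are at least $\lambda\in[1/d,1/2]$, and $n\le2^d$. Up to logarithms, the risk is then $\min\{1,d/\sqrt{n\lambda}\}$ from two-way tables and $\min\{1,d/\sqrt n\}$ from the full data. We also give a nearly collinear example in which two-way tables fail to detect strong latent edges that the full data reveal.

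*Keywords:* Gaussian copula model, graphical models, Kendall's $\tau$, limited-information estimation, minimax rate, ordinal data

## 1 Introduction

Questionnaire items, rating scales and genotypes are often modelled as discretized coordinates of a Gaussian vector. The likelihood involves high-dimensional integrals, so the model is usually fitted one pair of variables at a time. Fan et al. (2017) did this for binary data by inverting a bridge function for Kendall's $\tau$. Quan, Booth and Wells (2018) extended the approach to ordinal data and used it to estimate graphs. Further pairwise estimators were developed by Feng and Ning (2019), Dey and Zipunnikov (2022) and Göbler et al. (2022). The basic guarantee in this literature is an entrywise error of order $\sqrt{(\log d)/n}$. Such a guarantee does not say what is lost about the joint distribution by looking only at pairs.

In Gaussian and Ising models nothing is lost, because pairwise statistics are sufficient. For discretized Gaussians they are not sufficient, and psychometricians have compared "limited information" with "full information" since Christoffersson (1975) and Muthén (1978). Simulations usually find small differences (Forero and Maydeu-Olivares, 2009). Efficiency calculations exist for particular pairwise procedures (Cox and Reid, 2004). The closest work concerns rectified Gaussians. Wu, Dimakis and Sanghavi (2019) learn them in total variation from pairwise statistics, with a sample size quadratic in the condition number. Jalal et al. (2023) obtain a much milder dependence using the full likelihood. None of these results rules out a better use of the same tables.

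This paper proves lower bounds for every function of the exact tables, whatever its computational cost. There are three findings.

1. Over the unrestricted model, with $d$ large enough and $\varepsilon$ small enough, order $(dp)^4/\varepsilon^2$ observations are necessary and sufficient to reach total variation error $\varepsilon$ from two-way tables. With the full data, $(d^2+dp)/\varepsilon^2$ suffice up to a logarithm (Theorem 3.1).
2. The loss affects graph recovery. In an example with 52 variables and large $p$, two-way tables from order $p^4$ observations miss latent partial correlations above $0.4$. Order $p\log p$ complete observations detect them (Corollary 3.1).
3. Consider binary data with bounded correlations and cutoffs, latent eigenvalues at least $\lambda\in[1/d,1/2]$, and $n\le2^d$. The cost in sample size is then a factor $1/\lambda$, up to logarithms. The projected Kendall estimator is optimal among pairwise methods, again up to logarithms (Theorem 4.1).

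Several standard ideas enter the proofs. Lemma 3.1 follows the normal comparison method of Plackett (1954) and Slepian (1962). Lemma 3.2 combines Lindeberg replacement with block smoothing as in Röllin and Ross (2015), and it is related in spirit to the moment-matching bounds of Valiant (2011). Lemma 4.3 uses the Fourier method of Halász (1977) and decoupling as in Costello, Tao and Vu (2006).

Section 2 defines the model and the risks. Section 3 treats $p$-level data, and Section 4 treats binary data under the usual boundedness assumptions. Section 5 discusses the limits of the results. Proofs are in the appendix.

## 2 Background

### 2.1 The latent Gaussian copula model

For ordinal data, the marginal transformations can be absorbed into the cutoffs.

**Definition 1** (Latent Gaussian copula model). Let $Z\sim N_d(0,\Sigma)$, where $\Sigma=(\sigma_{jk})$ is a correlation matrix. Given cutoffs $-\infty\le\Delta_j^1\le\dots\le\Delta_j^{p-1}\le\infty$, put
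$$X_j=\#\{l:Z_j>\Delta_j^l\}\in\{0,\dots,p-1\}.$$
The set of all resulting laws of $X$ is denoted by $\mathcal P(d,p)$, for $d,p\ge2$. When $\Sigma$ is invertible, the latent graph joins $j$ and $k$ if $(\Sigma^{-1})_{jk}\ne0$.

Invertible matrices with finite, strictly increasing cutoffs give a dense subset of $\mathcal P(d,p)$. Restricting to this subset does not change the minimax risks below.

Let $\phi_2(\cdot,\cdot;\sigma)$ be the standard bivariate normal density. For invertible $\Sigma$ and any function $F$, Plackett's (1954) identity and linearity give
$$\frac{\partial\,\mathbb EF(X)}{\partial\sigma_{jk}}=\sum_{l,l'=1}^{p-1}\phi_2(\Delta_j^l,\Delta_k^{l'};\sigma_{jk})\,\mathbb E\big[\nabla_{ll'}F\mid Z_j=\Delta_j^l,\ Z_k=\Delta_k^{l'}\big].\tag{1}$$
Here $\nabla_{ll'}F=F(l,l')-F(l-1,l')-F(l,l'-1)+F(l-1,l'-1)$, with only arguments $j$ and $k$ displayed. Infinite cutoffs contribute zero.

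### 2.2 Estimation from marginal tables

Given $n$ independent observations, let $T_m$ be the collection of contingency tables of all sets of $m$ variables.

**Definition 2** (Risk from $m$-way tables). For a class $\mathcal P$ of laws,
$$R_m(\mathcal P,n)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{TV}\big(\hat P(T_m),P\big).$$
The estimator may be randomized and may take values outside $\mathcal P$.

Thus $R_d$ is the risk from the full data. Total variation is the largest error in the fitted probability of an event. Kendall's $\tau^a$ and $\tau^b$, Spearman's correlation, polychoric correlations and pairwise likelihoods are functions of $T_2$. So is any projection or graphical lasso computed from them.

We write $c$ and $K$ for positive constants that may change from line to line. They depend only on $m$ in Section 3, and only on the constants of Assumptions 1 and 2 in Section 4.

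## 3 Methodology for $p$-level data

### 3.1 An estimator from two-way tables

Use $\mathbb EX_jX_k$ as the bridge function. By (1), it is nondecreasing in $\sigma_{jk}$. Define
$$\mu(P)=\big((\mathbb EX_jX_k)_{j<k},\ (P(X_j\ge l))_{j,\,1\le l<p}\big),\qquad\|(y,u)\|=\sum_{j<k}|y_{jk}|+dp\sum_{j,l}|u_{jl}|.$$

**Lemma 3.1** For all $P,P'\in\mathcal P(d,p)$, we have $\mathrm{TV}(P,P')\le2\|\mu(P)-\mu(P')\|$.

Let $\hat\mu$ be the sample version of $\mu$, which is a function of $T_2$. The estimator $\hat P$ minimizes $\|\mu(P)-\hat\mu\|$ over the compact set $\mathcal P(d,p)$.

### 3.2 Distributions with nearly the same tables

Matching the expected tables is not enough for a lower bound, because the exact counts could carry further information. The next lemma compares the entire distribution of the counts.

**Lemma 3.2** Let $P$ and $Q$ be laws on $\{0,\dots,p-1\}^d$ that have the same marginal on every set of at most $ms$ coordinates, where $s\ge1$ is an integer. Suppose both give probability at least $\alpha>0$ to every cell with at most $m$ nonzero coordinates. Then the laws of $T_m$ under $P$ and $Q$ are within total variation distance
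$$K(d,m,s)\,n\,(n\alpha)^{-(s+1)/2}.$$
The constant does not depend on $p$.

### 3.3 Two nearly collinear blocks

Fix $m\ge2$, and put $s=2m+2$ and $b=2ms+2$. Choose $a\in\{\pm b^{-1/2}\}^b$ with sum zero, and set $e=(a,0)$ and $f=(0,a)$ in $\mathbb R^{2b}$. For $0\le t\le1/2$, let $Y$ be centered Gaussian with covariance
$$\Gamma_t=I-(1-h^2)(ee^T+ff^T)+th^2(ef^T+fe^T),\qquad h=K_0/q.\tag{2}$$
Cut each $Y_j$ at $0,1/q,\dots,1$, and call the resulting law $P_t$. Rescaling $Y$ shows that $P_t\in\mathcal P(2b,q+2)$.

Each block satisfies a linear relation up to a residual of size $h$, and the two residuals have correlation $t$. A complete observation reveals both residuals approximately when all coordinates fall in $(0,1]$. The covariances, however, move by only $O(t/q^2)$.

**Lemma 3.3** There are $K_0$ and $q_0$, depending only on $m$, such that the following hold for $q\ge q_0$.

(a) $\mathrm{TV}(P_t,P_0)\ge ct$.

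(b) If $n\ge q^{m+1}$, the laws of $T_m$ under $P_t$ and $P_0$ are within total variation distance $K\{t\sqrt n/q^2+n^{-1/(2m+2)}\}$.

### 3.4 Theoretical results

**Theorem 3.1** Write $R_m=R_m(\mathcal P(d,p),n)$.

(a) For all $n,d,p$, we have $R_2\le\min\{1,3d^2p^2/\sqrt n\}$.

(b) For each $m\ge2$ there are constants $d_m$ and $c_m>0$ such that, for $d\ge d_m$ and $p\ge2$,
$$R_m\ge c_m\min\Big\{1,\frac{d^2p^2}{\sqrt n}\Big\}.$$
This holds for every $n$ if $m\le3$, and for $n\ge(dp)^{m+1}$ if $m\ge4$.

(c) For all $n,d,p$, with an absolute constant $K$,
$$R_d\le K\sqrt{\frac{(d^2+dp)\log(ndp)}{n}}.$$

For binary data, keeping only pairs therefore raises the sample size from about $d^2$ to $d^4$. For fixed large $d$, it raises the sample size from about $p$ to $p^4$. The same construction applies to the latent graph.

**Corollary 3.1** For every sufficiently large $p$ there are two laws in $\mathcal P(52,p)$ with the following properties.

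(a) They have the same cutoffs, all in $[0,2]$, and $|\sigma_{jk}|\le1/25$ for $j\ne k$. The first latent graph consists of two disjoint cliques. The second is complete, and all its partial correlations exceed $0.4$ in absolute value.

(b) If $p^3\le n\le cp^4$, every test between them based on $T_2$ has error probabilities summing to at least $0.9$.

(c) If $n\ge Kp\log p$, there is a full-data test of independence of the two blocks with level $0.05$ over the model and power at least $0.95$ against the second law. It uses no knowledge of the cutoffs or correlations.

## 4 Binary data with bounded correlations

When $d$ is large, the proof of Theorem 3.1(b) uses groups of variables that share one latent coordinate. We now show that a polynomial gap remains without this feature. Fix $\rho\in(0,1)$ and $M\ge0$, and let $\lambda\in[0,1/2]$.

*Assumption 1* (bounded correlations). $|\sigma_{jk}|\le\rho$ for $j\ne k$.

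*Assumption 2* (bounded cutoffs). $|\Delta_j^1|\le M$ for all $j$.

*Assumption 3* (smallest eigenvalue). $\Sigma\succeq\lambda I$.

The first two are the assumptions of Fan et al. (2017) and Quan et al. (2018). Let $\mathcal B(d,\lambda)$ be the subclass of $\mathcal P(d,2)$ satisfying all three.

Put $D=\binom d2$, $\ell=\log(nd)$ and $x_j=2X_j-1$. We identify symmetric matrices $H$ having zero diagonal with vectors in $\mathbb R^D$, so that $|H|^2=\sum_{j<k}H_{jk}^2$. Let $\mathcal I_\Sigma[H]$ be the Fisher information of one complete observation for moving $\Sigma$ in direction $H$, with the cutoffs fixed.

### 4.1 Information in a complete observation

**Lemma 4.1** Under Assumptions 1 and 3 with any $\lambda\in(0,1]$, we have $\mathcal I_\Sigma[H]\le K|H|^2/\lambda$.

A factor model attains this bound in a positive fraction of all directions.

**Lemma 4.2** Let $\rho_1=\frac12\min\{\rho,1/100\}$, let $d$ be large, and let $(\log d)^5/d^2\le\eta\le1$. There are unit vectors $v_1,\dots,v_d$ with $|v_j\cdot v_k|\le\rho_1$ for $j\ne k$, and a subspace $F\subset\mathbb R^D$ of dimension at least $c_0D$, such that at zero cutoffs and
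$$\Sigma_0=(1-\eta)(v_j\cdot v_k)_{j,k}+\eta I$$
we have $\mathcal I_{\Sigma_0}[H]\ge c|\Pi_FH|^2/\eta$ for all $H$. Here $c_0>0$ is a constant and $\Pi_F$ is the orthogonal projection onto $F$.

### 4.2 Noise in the two-way tables

Let $S\in\mathbb Z^D$ be the sum of $(x_jx_k)_{j<k}$ over the sample. Together with the $d$ column sums, it determines $T_2$. The next lemma says that $S$ is almost as spread out as $D$ independent binomial counts, even when $\lambda$ is small.

**Lemma 4.3** Suppose the cutoffs are zero, $|\sigma_{jk}|\le1/100$ for $j\ne k$, and $\Sigma\succeq\lambda I$. If $d$ is large and $n\lambda\ge d^2\ell^{14}$, then
$$\max_z\mathbb P(S=z)\le(K\ell^2/\sqrt n)^D.$$

### 4.3 Theoretical results

**Theorem 4.1** There are $K$ and $d_0$, depending only on $\rho$ and $M$, such that the following hold for $d\ge d_0$, $n\le2^d$ and $\lambda\in[0,1/2]$.

(a) The Kendall bridge estimator, projected onto the correlation matrices satisfying Assumptions 1 and 3, gives
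$$R_2(\mathcal B(d,\lambda),n)\le K\min\Big\{1,\ \frac d{\sqrt{n\lambda}},\ \frac{d^2}{\sqrt n}\Big\}.$$

(b) Even if all cutoffs are known to be zero,
$$R_2(\mathcal B(d,\lambda),n)\ge\ell^{-K}\min\Big\{1,\ \frac d{\sqrt{n\lambda}},\ \Big(\frac{d^3}n\Big)^{1/4},\ \frac{d^2}{\sqrt n}\Big\}.$$

(c) The full-data risk satisfies
$$\ell^{-K}\min\{1,d/\sqrt n\}\le R_d(\mathcal B(d,\lambda),n)\le Kd\sqrt{\ell/n}.$$

Parts (a) and (b) agree up to logarithms when $\lambda\ge1/d$, and for every $\lambda$ when $n\ge d^5$. For example, take $\lambda=1/d$ and $n=d^3$. The full data give error $O(\sqrt{(\log d)/d})$, while every pairwise method has worst-case error at least an inverse power of $\log d$.

## 5 Conclusion and Discussion

For binary data under the usual assumptions, pairwise estimation is rate-optimal up to logarithms when the smallest latent eigenvalue is bounded away from zero. When that eigenvalue is polynomially small in $d$, the worst-case loss is polynomial. The loss occurs when the tables are formed, so no choice of bridge function, weighting or regularization can repair it.

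These are worst-case results, and the examples require highly reliable items or near collinearity. They are therefore compatible with simulations that find little loss in well-conditioned models. The estimators in Theorem 3.1 are not claimed to be computationally efficient, and continuous margins are not treated. Theorem 4.1 leaves the exact pairwise rate open when $d^3<n<d^5$ and $\lambda<\sqrt{d/n}$.

## Appendix

### A1. Proof of Lemma 3.1

First suppose that the cutoffs agree and that $\Sigma,\Sigma'$ are invertible. If $F$ is an indicator, then $|\nabla_{ll'}F|\le2$. If $F=X_jX_k$, then $\nabla_{ll'}F=1$. Integrate (1) along the segment from $\Sigma$ to $\Sigma'$. Each entry moves monotonically, so
$$\mathrm{TV}(P,P')\le2\sum_{j<k}\Big|\int_{\sigma_{jk}}^{\sigma'_{jk}}\sum_{l,l'}\phi_2(\Delta_j^l,\Delta_k^{l'};\sigma)\,d\sigma\Big|=2\sum_{j<k}|\mathbb E_PX_jX_k-\mathbb E_{P'}X_jX_k|.$$
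Singular matrices follow by continuity.

In general, let $P''$ have the correlation matrix of $P'$ and the cutoffs of $P$. Put $U=\sum_{j,l}|P(X_j\ge l)-P'(X_j\ge l)|$. Generating $X'$ and $X''$ from the same $Z$ gives $\sum_j\mathbb E|X_j'-X_j''|\le U$. Hence $\mathrm{TV}(P',P'')\le U$, and their cross moments differ by at most $(d-1)(p-1)U$ in total. Apply the first case to $P$ and $P''$, and use $2(d-1)(p-1)+1\le2dp$. ∎

### A2. Proof of Lemma 3.2

For a cell $y$, let $y^J$ be obtained by setting the coordinates outside $J$ to zero. If $F$ depends on at most $\kappa$ coordinates, inclusion–exclusion gives
$$F(y)=\sum_{|I|\le\kappa}\ \sum_{J\subset I}(-1)^{|I\setminus J|}F(y^J).\tag{3}$$
Indeed, the sum over all $I$ equals $F(y)$, and the inner sum vanishes when $I$ contains a coordinate on which $F$ does not depend.

Let $A(y)$ be the contribution of an observation $y$ to $T_m$, minus the contribution of the zero cell. Then $T_m$ is a fixed translate of the sample sum of $A$. By (3),
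$$A(y)=\sum_{i=1}^B\epsilon_iA(y^{J_i}),$$
where $B$, the signs $\epsilon_i$ and the sets $J_i$ depend only on $(d,m)$, and $|J_i|\le m$.

Let $\tau_v$ denote translation by $v$, acting on measures on the integer lattice. Then
$$\tau_{A(y)}=\prod_{i=1}^B\{\mathrm{Id}+L_i(y)\},\qquad L_i(y)=\tau_{\epsilon_iA(y^{J_i})}-\mathrm{Id}.$$
Expand the product. A term with at most $s$ factors $L_i$ depends on at most $ms$ coordinates of $y$, so its averages under $P$ and $Q$ agree.

To bound the other terms, let $\nu$ be the law of the sum of $A$ over $n'$ independent observations, each drawn from $P$ or $Q$. If $y^{J_i}=0$, then $L_i(y)=0$. Otherwise, each observation can be generated so that, with probability $2\alpha$, it is a fair choice between $0$ and $y^{J_i}$. The number $N$ of such choices is $\mathrm{Bin}(n',2\alpha)$.

The $\ell^1$ distance between $\mathrm{Bin}(N,1/2)$ and its unit shift is twice its largest atom, which is at most $2/\sqrt{N+1}$. Since $\mathbb E(N+1)^{-1}\le\{2\alpha(n'+1)\}^{-1}$,
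$$\|L_i(y)\nu\|_1\le\sqrt{2/\{\alpha(n'+1)\}}.\tag{4}$$

Now change the observations from $P$ to $Q$ one at a time. At each step, divide the other $n-1$ observations into $s+1$ groups whose sizes satisfy $n'+1\ge n/(s+1)$. The law of their sum is the convolution of the group laws.

In every term that has not cancelled, apply $s+1$ of its factors to different groups and use (4). Each remaining factor has norm at most 2. One step therefore costs at most $3^B\{2(s+1)/(n\alpha)\}^{(s+1)/2}$ in total variation, and there are $n$ steps. ∎

### A3. Proof of Lemma 3.3

Take $q_0\ge4K_0$, so that $h\le1/4$.

*Part (a).* Block $i$ of $Y$ equals $W_i+hV_ia$. Here $W_1,W_2$ are independent standard Gaussian vectors in $a^\perp$. They are independent of the standard normal pair $(V_1,V_2)$, which has correlation $t$.

Let $E_i$ be the event that block $i$ lies in $(0,1]^b$, and put $U_i=\mathbf 1_{E_i}\operatorname{sign}(a\cdot X^{(i)})$, where $X^{(i)}$ is the observed block. On $E_i$ we have $|a\cdot X^{(i)}/q-hV_i|\le\sqrt b/q$. Therefore
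$$\mathbb EV_iU_i\ge\mathbb E|V_i|\mathbf 1_{E_i}-2\sqrt b/K_0.$$
The event $E_i$ contains $\{W_i\in(1/4,3/4)^b,\ |V_i|\le1\}$. Since $(1/2,\dots,1/2)\in a^\perp$, the first term is at least a positive constant depending only on $b$. Choose $K_0$ so that $\mathbb EV_iU_i\ge c$.

The function $\mathbb E[U_i\mid V_i=\cdot\,]$ is the same for both blocks and does not depend on $t$. Let $g_r$ be its normalized Hermite coefficients. Mehler's formula gives
$$\mathbb E_tU_1U_2-\mathbb E_0U_1U_2=\sum_{r\ge1}g_r^2t^r\ge t(\mathbb EV_1U_1)^2.$$
As $U_1U_2$ is a function of $X$ bounded by 1, this proves (a).

*Part (b).* Put $\kappa=ms$. For a cell $y$, let $w(y)=q^{-\#\{j:1\le y_j\le q\}}$. Then $\sum_yw(y)=3^{2b}$. If $|J|\le\kappa$, the covariance of $Y_J$ lies between $I/2$ and $I$.

We first show that every cell $y$ with at most $\kappa$ nonzero coordinates satisfies
$$P_t(y)\ge c\,w(y).\tag{5}$$
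Let $J$ be its support. The density of $Y_J$ is bounded below on $[0,2]^J$. So it suffices to bound below
$$\mathbb P(Y_j<0\text{ for all }j\notin J\mid Y_J=z),\qquad z\in[0,2]^J.$$
This probability is positive for $h>0$. At $h=0$, the conditional law has full support on the affine space $\{e\cdot Y=f\cdot Y=0,\ Y_J=z\}$. That space meets the required open set, because both signs of $a$ occur outside $J$ in each block. The probability is thus positive and lower semicontinuous on the compact set of $(z,h,t)$ with $0\le h\le1/4$. This proves (5).

Next let $\nu=P_t-P_0$, and let $\nu^J$ be its image under $y\mapsto y^J$. Define
$$\nu^*=\sum_{|I|\le\kappa}\sum_{J\subset I}(-1)^{|I\setminus J|}\nu^J,\qquad Q=P_0+\nu^*.$$
By (3), $Q$ and $P_t$ have the same total mass and the same $\kappa$-way marginals. The measure $\nu^*$ is supported on cells with at most $\kappa$ nonzero coordinates.

For $|J|\le\kappa$, the $t$-derivative of the density of $Y_J$ at $z$ is at most $Kh^2\exp(-|z|^2/4)$ in absolute value. Integrating over a cell gives $|\nu^*(y)|\le Kth^2w(y)$. Together with (5), this shows that for large $q_0$ the measure $Q$ is a probability law, with
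$$Q\ge P_0/2,\qquad\chi^2(Q\|P_0)\le Kt^2h^4.$$
Pinsker's inequality now gives $\mathrm{TV}(Q^{\otimes n},P_0^{\otimes n})\le Kt\sqrt n/q^2$.

Finally, apply Lemma 3.2 to $P_t$ and $Q$, in dimension $2b$ and with $\alpha=cq^{-m}$. Since $n\alpha\ge cn^{1/(m+1)}$ and $s=2m+2$, the resulting bound is $Kn^{-1/(2m+2)}$. The triangle inequality proves (b). ∎

### A4. Proofs of Theorem 3.1 and Corollary 3.1

*Theorem, part (a).* Bounding each standard deviation by half the range gives $\mathbb E\|\hat\mu-\mu(P)\|\le3d^2p^2/(4\sqrt n)$. By Lemma 3.1 and the definition of $\hat P$, we have $\mathrm{TV}(\hat P,P)\le4\|\hat\mu-\mu(P)\|$.

*Part (b).* For bounded $n$, two nearby Bernoulli laws for $X_1$ give a constant lower bound. So let $n$ and $d$ be large, and put
$$q=\min\{\lfloor d/(2b)\rfloor(p-1)-1,\ \lfloor n^{1/4}\rfloor\}.$$
Then $q\ge q_0$, and $n\ge q^{m+1}$ in both cases of the theorem.

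Represent each coordinate of $Y$ in (2) by $\lfloor d/(2b)\rfloor$ identical latent variables, and distribute its $q+1$ cutoffs among them. Put all unused cutoffs, including those of leftover variables, at $+\infty$. This embeds $P_t$ in $\mathcal P(d,p)$ through a one-to-one map of cells. The new $m$-way tables are functions of the old ones.

Take $t=cq^2/\sqrt n$ with $c$ small. By Lemma 3.3, the two laws are at distance at least a constant times $t$, while the laws of their tables are at distance at most $1/2$. Le Cam's two-point inequality gives $R_m\ge cq^2/\sqrt n$, which is the stated bound.

*Part (c).* Partition the range of $\mu$ into cubes of side $1/(nd^2p^2)$, and choose one model law from each occupied cube. By Lemma 3.1, these laws form a $4/n$-net in total variation. Their number $N$ satisfies $\log N\le K(d^2+dp)\log(ndp)$.

The minimum distance estimate over $N$ candidates has expected error at most three times that of the best candidate, plus $K\sqrt{(\log N)/n}$ (Yatracos, 1985; Devroye and Lugosi, 2001, Chapters 6–7). This proves (c).

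*Corollary.* Take $m=2$, so that $b=26$. Let $q=p-2$, and use $P_0$ and $P_{1/2}$. The variances in (2) lie in $[25/26,1]$, which gives the bounds on the cutoffs and correlations. Moreover,
$$\Gamma_t^{-1}=I-ee^T-ff^T+\frac{ee^T+ff^T-t(ef^T+fe^T)}{h^2(1-t^2)}.$$
As $p\to\infty$, the absolute partial correlations tend to 1 within blocks and to $t$ between blocks. At $t=0$ the latter are exactly zero. This proves (a), and (b) follows from Lemma 3.3(b).

For (c), note that $P_0$ is the product of the block marginals of $P_{1/2}$. Every law with independent blocks is therefore at distance at least $\mathrm{TV}(P_{1/2},P_0)/3\ge c$ from $P_{1/2}$. Reject when the estimator of Theorem 3.1(c) is farther than $c/2$ from all such laws. Markov's inequality bounds both error probabilities. ∎

### A5. Proof of Lemma 4.1

Write $Z=Y+\sqrt\lambda\,\xi$, with $Y\sim N(0,\Sigma-\lambda I)$ and $\xi$ an independent standard Gaussian vector. Realize the perturbation $H$ through the covariance of $\xi$. The score of $(Y,\xi)$ is then
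$$s_H=\lambda^{-1}\sum_{j<k}H_{jk}\xi_j\xi_k.$$
With $a_j=\mathbb E[\xi_j\mid X_j,Y_j]$, we have
$$\mathbb E[s_H\mid X,Y]=\lambda^{-1}\sum_{j<k}H_{jk}a_ja_k.\tag{6}$$
Given $Y$, the $a_j$ are independent and centered. Their variances are $\beta_j=\beta((Y_j-\Delta_j^1)/\sqrt\lambda)$, where $\beta=\phi^2/\{\Phi(1-\Phi)\}$ is integrable and at most 1. By Jensen's inequality,
$$\mathcal I_\Sigma[H]\le\lambda^{-2}\sum_{j<k}H_{jk}^2\,\mathbb E\beta_j\beta_k.$$
If $\lambda\le(1-\rho)/2$, the density of $(Y_j,Y_k)$ is at most $K$, so $\mathbb E\beta_j\beta_k\le K\lambda$. Otherwise the same bound follows from $\beta\le1$. ∎

### A6. Proof of Lemma 4.2

Draw the $v_j$ independently and uniformly from the unit sphere of $\mathbb R^r$, with $r=\lceil K\log d\rceil$. For $K$ large, the event $\mathcal G=\{\max_{j\ne k}|v_j\cdot v_k|\le\rho_1\}$ has probability at least $0.9$. Write
$$Z_j=\sqrt{1-\eta}\,v_j\cdot g+\sqrt\eta\,\xi_j,$$
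with $g$ and $\xi$ independent standard Gaussian vectors.

It suffices to find vectors in $\mathcal G$ for which the $D\times D$ information matrix has trace at least $cD/\eta$. Its eigenvalues are at most $K/\eta$ by Lemma 4.1, so at least $c_0D$ of them then exceed $c/(2\eta)$. We take $F$ to be the span of the corresponding eigenvectors.

Let $\mathcal I_{jk}$ be the diagonal entry for $\sigma_{jk}$. Let $E$ be an event determined by the vectors, the signs other than $x_j,x_k$, and independent randomization. Apply (1) and the Cramér–Rao inequality to $x_jx_k\mathbf 1_E$. For fixed vectors this gives
$$\frac2\pi\,\mathbb P(E\mid Z_j=Z_k=0)\le\sqrt{\mathcal I_{jk}\,\mathbb P(E)}.\tag{7}$$
If $\eta\ge1/2$, taking $E$ to be the whole space finishes the proof. Assume now that $\eta<1/2$.

Let the unit vector $\hat u$ minimize $\#\{i\ne j,k:\operatorname{sign}(v_i\cdot u)\ne x_i\}$. Break ties in a rotation-equivariant way, using an independent random rotation. Set
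$$E=\{|v_j\cdot\hat u|,\ |v_k\cdot\hat u|\le K_1\sqrt{\eta/r}\}.$$
Since $\hat u$ is independent of $(v_j,v_k)$, the average of $\mathbb P(E)$ over the vectors is at most $KK_1^2\eta$.

Next consider the average of $\mathbb P(E\mid Z_j=Z_k=0)$. Under this conditioning, the law of $g$ depends on the vectors only through $v_j$ and $v_k$. It is standard Gaussian on their orthogonal complement, while $v_j\cdot g$ and $v_k\cdot g$ are centered with variances at most $2\eta$. In particular, $|g|^2\ge r/2$ with probability tending to one.

Given such a $g$, the pairs $(v_i,x_i)$ with $i\ne j,k$ are independent and identically distributed. The halfspace with normal $u=g/|g|$ misclassifies them with probability at most $K\sqrt\eta$.

We use the relative Vapnik–Chervonenkis bound (Boucheron, Bousquet and Lugosi, 2005, Section 5.1). For a class of VC dimension $r$ and $N$ examples, it says that empirical risk minimization has expected error at most twice the best error plus $Kr(\log N)/N$. Here this is at most $K\sqrt\eta$. Two halfspaces disagree with probability equal to their angle divided by $\pi$. Hence the angle $\vartheta$ between $\hat u$ and $u$ has mean at most $K\sqrt\eta$.

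By equivariance, $\hat u=u\cos\vartheta+w\sin\vartheta$, where, given $g,v_j,v_k$, the vector $w$ is uniform on the unit sphere of $u^\perp$. Thus
$$|v_j\cdot\hat u|\le|v_j\cdot g|/|g|+\vartheta|v_j\cdot w|,$$
and likewise for $k$. By Markov's inequality, the average conditional probability of $E$ is at least $1/2$ when $K_1$ is a large constant.

Multiply (7) by $\mathbf 1_{\mathcal G}$, average over the vectors and apply Cauchy–Schwarz. This gives $\mathbb E[\mathbf 1_{\mathcal G}\mathcal I_{jk}]\ge c/\eta$. Summing over pairs completes the proof. ∎

### A7. Proof of Lemma 4.3

For $\theta\in\mathbb R^D$, let $f_\theta=\sum_{j<k}\theta_{jk}x_jx_k$, and let $\tilde f_\theta$ be the difference of two independent copies. Define
$$\psi(\theta)^2=1-|\mathbb Ee^{if_\theta}|^2=\mathbb E(1-\cos\tilde f_\theta).$$
Since $\psi=\|e^{i\tilde f_\theta}-1\|_2/\sqrt2$, the function $\psi$ is even and subadditive. Fourier inversion gives
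$$\mathbb P(S=z)\le(2\pi)^{-D}\int_{(\mathbb R/2\pi\mathbb Z)^D}e^{-n\psi(\theta)^2/2}\,d\theta.\tag{8}$$

*Step 1: a global bound.* Let $\bar\theta\in[-\pi/4,\pi/4]^D$ be $\theta$ reduced modulo $\pi/2$. We show that
$$\psi(\theta)^2\ge c\lambda\min\{1,|\bar\theta|^2\}.\tag{9}$$
Write $Z=Y+\sqrt\lambda\,\xi$ as in A5. Call $j$ active if $|Y_j|\le\sqrt\lambda$, and split the active indices into sets $I$ and $J$ by fair coins. By Šidák's inequality, a given pair has one member in each set with probability at least $c\lambda$.

Condition on $Y$, the split and the inactive signs. The active signs are then independent, and each takes both values with probability at least $c$. Let $x_J'$ be an independent copy of $x_J$, and put $W_j=\sum_{k\in J}\theta_{jk}(x_k-x_k')$. Cauchy–Schwarz in $x_I$ gives, conditionally,
$$|\mathbb Ee^{if_\theta}|^2\le\mathbb E\prod_{j\in I}|\mathbb E_{x_j}e^{ix_jW_j}|\le\mathbb Ee^{-cU},\qquad U=\sum_{j\in I}(1-\cos2W_j).$$
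Replacing $\theta$ by $\bar\theta$ does not change $U$.

Let $u_j=\min\{1,\sum_{k\in J}\bar\theta_{jk}^2\}$. We have
$$\mathbb E\cos2W_j=\prod_{k\in J}\{1-\mathbb P(x_k\ne x_k')(1-\cos4\bar\theta_{jk})\},$$
and each factor lies in $[0,1]$. Hence $\mathbb E(1-\cos2W_j)\ge cu_j$. Khintchine's inequality gives $\|1-\cos2W_j\|_2\le Ku_j$. By the Paley–Zygmund inequality, $U\ge c\sum_ju_j$ with probability at least $c$. Conditionally, therefore,
$$1-|\mathbb Ee^{if_\theta}|^2\ge c\min\Big\{1,\sum_{I\times J}\bar\theta_{jk}^2\Big\}\ge\frac{c\sum_{I\times J}\bar\theta_{jk}^2}{\max\{1,|\bar\theta|^2\}}.$$
Averaging over the conditioning and using Jensen's inequality proves (9).

*Step 2: a local bound free of $\lambda$.* Let $|\theta|=1$, and use the test function
$$h=\sum_{j<k}\theta_{jk}\cos\{\ell(Z_j+Z_k)\}.$$
Any eight coordinates of $Z$ have covariance at least $I/2$. Expand $h^4$ into complex exponentials. Each one with nonzero frequency has expectation at most $e^{-\ell^2/4}$. So $\mathbb Eh^4$ is within $D^2e^{-\ell^2/4}$ of its value when the $\ell Z_j$ are replaced by independent uniform angles. Bonami's inequality for quadratic chaos then gives $\|h\|_4\le K$.

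If $\{j',k'\}\ne\{j,k\}$, the conditional variance of $Z_j+Z_k$ given $(Z_{j'},Z_{k'})$ is at least $1/2$. Hence
$$|\mathbb Ex_{j'}x_{k'}\cos\{\ell(Z_j+Z_k)\}|\le e^{-\ell^2/4},$$
and the mean of the cosine obeys the same bound.

For the matching pair, the variables $V_\pm=Z_j\pm Z_k$ are independent, with densities $\phi_\pm$, and $x_jx_k=\operatorname{sign}(|V_+|-|V_-|)$. For $u\ge0$, put $\zeta(u)=\phi_+(u)\{2\mathbb P(|V_-|<u)-1\}$. Three integrations by parts give, uniformly in $\sigma_{jk}$,
$$\mathbb Ex_jx_k\cos(\ell V_+)=2\int_0^\infty\zeta(u)\cos(\ell u)\,du=-8\phi_+(0)\phi_-(0)\,\ell^{-2}+O(\ell^{-3}).$$
It follows that $|\mathbb E\tilde f_\theta h|=|\operatorname{Cov}(f_\theta,h)|\ge c\ell^{-2}$. By Hölder's inequality, $\|\tilde f_\theta\|_{4/3}\ge c\ell^{-2}$.

The covariance matrix of $(x_jx_k)_{j<k}$ has trace at most $D$. Let $L$ be the span of its eigenvectors with eigenvalue at most $\ell$. The codimension of $L$ is at most $D/\ell$.

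For a unit vector $\theta\in L$ we have $\mathbb E\tilde f_\theta^2\le2\ell$. So the event $\{|\tilde f_\theta|>\ell^6\}$ contributes at most $2\ell^{-3}$ to $\mathbb E|\tilde f_\theta|^{4/3}\ge c\ell^{-8/3}$. Jensen's inequality then gives $\mathbb E[\tilde f_\theta^2;\,|\tilde f_\theta|\le\ell^6]\ge c\ell^{-4}$. Rescaling $\theta$, we obtain
$$\psi(\theta)\ge c\ell^{-2}|\theta|\qquad\text{for }\theta\in L,\ |\theta|\le\ell^{-6}.\tag{10}$$

*Step 3: the integral.* Place a ball of diameter $\ell^{-6}$ at each of the $4^D$ points of $(\pi/2)\mathbb Z^D$ on the torus. By (9), the complement of these balls contributes at most $\exp(-cn\lambda\ell^{-12})\le n^{-D/2}$ to (8).

Slice each ball parallel to $L$, and let $\theta_0$ minimize $\psi$ on a given slice. For $\theta$ in that slice, subadditivity and (10) give
$$2\psi(\theta)\ge\psi(\theta-\theta_0)\ge c\ell^{-2}|\theta-\theta_0|.$$
The integral over the slice is thus at most $(K\ell^2/\sqrt n)^{\dim L}$. The projection of the ball onto $L^\perp$ has volume at most 1. Since $n^{(D-\dim L)/2}\le e^{D/2}$, summing over the balls proves the lemma. ∎

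### A8. Proof of Theorem 4.1

*Part (a).* The binary bridge function of Fan et al. (2017) is $2\{\Phi_2(\Delta_j^1,\Delta_k^1;\sigma)-\Phi(\Delta_j^1)\Phi(\Delta_k^1)\}$. Under Assumptions 1 and 2, its $\sigma$-derivative is at least $c$, and it is Lipschitz in the cutoffs. Truncate the empirical cutoffs to $[-M,M]$ and the inverted bridge to $[-\rho,\rho]$. Each estimated entry then has mean squared error at most $K/n$.

Frobenius projection onto the convex set of admissible correlation matrices gives $\hat\Sigma$ with $\mathbb E|\hat\Sigma-\Sigma|\le Kd/\sqrt n$. At the true cutoffs, integrating Lemma 4.1 along the segment bounds the total variation error by $K|\hat\Sigma-\Sigma|/\sqrt\lambda$. Lemma 3.1 bounds it by $Kd|\hat\Sigma-\Sigma|$. By the coupling in A1, estimating the cutoffs adds at most $d/\sqrt n$ in expectation.

*Part (b), Step 1: the prior.* With $c_0$ from Lemma 4.2, put $a=10/c_0$ and $B=3a+9$. Define
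$$\eta=\min\Big\{1,\ \ell^{15}\max\Big(\lambda,\sqrt{\frac dn},\frac1{d^2},\frac{d^2}n\Big)\Big\},\qquad\delta=\ell^{-B}\min\Big\{\frac{\sqrt\eta}d,\frac1{\sqrt n}\Big\},\qquad\varepsilon=\frac{\delta d}{\sqrt\eta}.$$
Then $\varepsilon\le\ell^{-B}$, and $\varepsilon$ is at least $\ell^{-B-8}$ times the minimum in (b).

Take $\Sigma_0$ and $F$ from Lemma 4.2. Let $G\in\mathbb R^D$ have independent $N(0,\delta^2)$ entries, conditioned on
$$\max|G_{jk}|\le\ell\delta,\qquad\|G\|_{\rm op}\le\ell\delta\sqrt d.$$
This event has probability at least $1/2$. Let $P_G$ be the law with correlation matrix $\Sigma_0+G$ and zero cutoffs. For large $d$ we have $\|G\|_{\rm op}\le\eta/2$, $\eta\ge2\lambda$ and $\ell\delta\le\rho_1$. Hence $P_G\in\mathcal B(d,\lambda)$.

*Step 2: the tables carry little information.* We claim that the mutual information satisfies
$$I(G;T_2)\le3D\log\ell.\tag{11}$$
If $\eta=1$, then $\Sigma_0=I$. The Gaussian Kullback–Leibler formula bounds the information in the entire latent sample by $Kn\delta^2D\le D$.

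If $\eta<1$, Lemma 4.3 applies to every $P_G$, with $\eta/2$ in place of $\lambda$. The conditional entropy of $S$ given $G$ is therefore at least $D\log\{\sqrt n/(K\ell^2)\}$. Each coordinate of $S$ is an integer with unconditional variance at most $n+Kn^2\delta^2\le Kn$. So the entropy of $S$ is at most $D\log(K\sqrt n)$. The column sums add at most $d\log(n+1)\le KD$ to the information. This proves (11).

*Step 3: linearization.* Write $Z=Y+\sqrt\eta\,\xi$, where $Y$ has covariance $\Sigma_0-\eta I$ and $\xi\sim N(0,I+G/\eta)$. Below, expectations and $L^r$ norms refer to $G=0$. Put
$$s_H=\eta^{-1}\sum_{j<k}H_{jk}\xi_j\xi_k,\qquad\bar s_H=\mathbb E[s_H\mid X].$$
Call a quantity negligible if it is $O(e^{-c\ell^2})$. Since $\varepsilon\ge\ell^{-B}n^{-1/2}$, such a quantity is smaller than $\varepsilon^2$ for large $d$.

Let $A=\{j:|Y_j|\le\ell\sqrt\eta\}$. Then
$$\mathbb E|A|^4\le K(d\ell\sqrt\eta)^4.\tag{12}$$
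This is trivial for $\eta\ge1/2$. Otherwise it holds because any four or fewer coordinates of $Y$ have bounded density, and $d\ell\sqrt\eta\ge1$.

Let $C$ have zero diagonal, with $I+C$ positive definite, and let $\Lambda$ be the density of $N(0,I+C)$ relative to $N(0,I)$. Then
$$\|\Lambda-1-\xi^TC\xi/2\|_1\le K\|C\|_{\rm F}^2.\tag{13}$$
For $\|C\|_{\rm F}\ge1/2$, this follows from the triangle inequality. Otherwise, the squared $L^2$ norm of the same difference is $\det(I-C^2)^{-1/2}-1-\operatorname{tr}(C^2)/2\le K\|C\|_{\rm F}^4$.

Replace $x_j$ by $\operatorname{sign}(Y_j)$ for $j\notin A$. Under every $G$ this changes the observation with negligible probability. By Cauchy–Schwarz, it also changes the signed measure $\mathbb E[s_G\mathbf 1\{X\in\cdot\}]$ negligibly. The modified observation depends only on $Y$ and $\xi_A$. Apply (13) conditionally on $Y$ with $C=G_{AA}/\eta$, whose Frobenius norm is at most $|A|\ell\delta/\eta$. With (12), this gives
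$$\|P_G-P_0-\bar s_GP_0\|_1\le K\ell^4\varepsilon^2.\tag{14}$$

*Step 4: separation.* Let $H=G-G'$ for two points in the support of the prior. The terms of $s_H$ with both indices in $A$ sum to a variable of $L^4$ norm at most $K\ell^2\varepsilon$, by Gaussian hypercontractivity and (12).

For the other terms use (6), with $\eta$ in place of $\lambda$. If $|Y_j|/\sqrt\eta=u>\ell$, then $|a_j|\le2\phi(u)$, except on an event of probability at most $e^{-u^2/2}$ on which $|a_j|\le u+1$. These terms are therefore negligible in $L^4$. Hence $\|\bar s_H\|_4\le K\ell^2\varepsilon$.

Suppose that $|\Pi_FH|\ge\ell^{-a}\delta d$. Lemma 4.2 gives $\|\bar s_H\|_2\ge c\ell^{-a}\varepsilon$. By Hölder's inequality,
$$\|\bar s_H\|_1\ge\|\bar s_H\|_2^3/\|\bar s_H\|_4^2\ge c\ell^{-3a-4}\varepsilon.$$
Because $\varepsilon\le\ell^{-3a-9}$, this dominates the remainders in (14). Thus $\mathrm{TV}(P_G,P_{G'})\ge2\gamma$, where $\gamma=c\ell^{-3a-4}\varepsilon$.

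*Step 5: Fano's inequality.* Fix any law $Q$. By Step 4, the projection of $\{G:\mathrm{TV}(Q,P_G)<\gamma\}$ onto $F$ has diameter at most $\ell^{-a}\delta d$. Bounding the Gaussian density by its maximum shows that the prior mass of this set is at most $2(K\ell^{-a})^{c_0D}\le\ell^{-8D}$.

Apply the data processing inequality for relative entropy to the event $\{\mathrm{TV}(\hat P,P_G)<\gamma\}$. With (11), every estimator based on $T_2$ satisfies
$$\mathbb P\{\mathrm{TV}(\hat P,P_G)<\gamma\}\le\frac{3D\log\ell+\log2}{8D\log\ell}\le\frac12.$$
Its worst-case risk is therefore at least $\gamma/2$, which proves (b).

*Part (c).* The upper bound is Theorem 3.1(c). For the lower bound, repeat the proof of (b) with $\eta=1$. In that case (11) holds for the full sample, and $\varepsilon=\ell^{-B}\min\{1,d/\sqrt n\}$. ∎
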